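# A remark on minimum distance estimates and metric dimension two

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [1], L. Le Cam proved central limit theorems for empirical measures on classes of sets that vary with the number $n$ of observations. His motive was statistical. If a class $\mathcal S_n$ obeys such a theorem, and if $\sup\{|p(A)-q(A)|;\ A\in\mathcal S_n\}$ is equivalent to the Hellinger distance on the model, then minimum distance estimates converge at the speed $n^{-1/2}$. He expected that a definitive theory would need classes of functions. We determine how far this method can be carried, with sets and with functions.

We consider the favorable families, those that have finite metric dimension $D$ and on which the Hellinger and $L_1$ distances are equivalent. For them, estimates built from tests attain the speed $n^{-1/2}$ (Le Cam [2], Birgé [3]). The minimum distance estimates of Yatracos [4] (see also [5]) attain $(n^{-1}\log n)^{1/2}$. The question is whether a better class can remove the logarithm. There are three answers.

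First, classes of sets cannot remove it, even for a one-parameter family on which both distances are equivalent to $|s-t|$ (Proposition 3). In particular the two requirements of [1] can be incompatible. Second, if $D<2$, a suitable class of functions always removes it (Proposition 1). Third, there is a family of dimension two for which no class of functions, and indeed no seminorm, removes it (Proposition 4, the main result). Thus for every $D\ge2$ the speed of Yatracos is, in the worst case, the exact speed of the whole method.

In both examples the observations are independent and identically distributed on a finite set. The families depend on $n$, as in [1], but their constants do not. The seminorm may depend on $n$ and on the family. It may not depend on the observations or on the candidate measure, and no auxiliary randomization is used. The lower bounds hold for all exact minimizers of a nonzero seminorm, so they do not come from the treatment of ties.

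The earlier negative results known to us concern particular criteria, such as the distances studied by Donoho and Liu [6] or the contrasts studied by Birgé and Massart [7]. Baraud [8] and Compton and Li [9] obtain Hellinger bounds from criteria that are not seminorms of the difference between the empirical measure and the candidate. We know of no earlier proof that the logarithm is needed for all seminorms at once. The mechanism behind our examples resembles the effect of leverage points in robust regression [10].

Section 2 gives the definitions and the upper bounds. Section 3 reduces the lower bounds to an inequality on the gradient of the seminorm. Section 4 contains the two examples, and Section 5 discusses the assumptions.

## 2. Notations and main definitions

Write $\|\cdot\|$ for the $L_1$-norm and put $h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, so that $\|p-q\|\le2h(p,q)$. Let $\mu_n$ be the empirical measure of $n\ge2$ independent observations from $p$, and let $X_n=\sqrt n(\mu_n-p)$.

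DEFINITION. *A family $\mathcal P$ of probability measures, compact for $h$, is of type $(D,K)$ if*

(B1) *$h(p,q)\le K\|p-q\|$ for all $p,q\in\mathcal P$;*

(B2) *for $0<\varepsilon\le r$, every $\varepsilon$-separated subset of $(\mathcal P,h)$ of diameter at most $r$ has at most $K(r/\varepsilon)^D$ elements.*

Let $N$ be a seminorm on the finite signed measures of total mass zero, continuous for $\|\cdot\|$. On a finite set continuity is automatic. A class of sets $\mathcal S$ gives the seminorm $N_{\mathcal S}(\mu)=\sup_{A\in\mathcal S}|\mu(A)|$, and a bounded class of functions gives one in the same way.

A *minimizer* is a point of $\mathcal P$ at which $q\mapsto N(\mu_n-q)$ is smallest. Let $r_n(\mathcal P,N)$ be the infimum of the numbers $r$ such that, under every $p\in\mathcal P$, the outer probability that some minimizer $q$ has $h(q,p)>r$ is at most $1/3$.

In this section the positive constants $c,C$ depend only on $D$ and $K$. The first lemma is Kolmogorov's chain argument with second moments.

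LEMMA 1. *Assume* (B2) *with $D<2$. Let $Y_q$, $q\in\mathcal P$, be elements of an $L_2$ space with $\|Y_q-Y_{q'}\|_2\le h(q,q')$. If $Q\subset\mathcal P$ is countable and lies within distance $r$ of $p\in\mathcal P$, then $\|\sup_{q\in Q}|Y_q-Y_p|\,\|_2\le Cr$.*

Proof. By monotone convergence we may take $Q$ finite. Let $Q_0=\{p\}$. For $j\ge1$ let $Q_j$ be a maximal $r2^{-j}$-separated subset of $Q$, and link each of its points to a nearest point of $Q_{j-1}$. There are at most $K2^{(j+1)D}$ links, each of length at most $r2^{1-j}$. The largest increment along them therefore has norm at most $Cr2^{-j(1-D/2)}$. Sum over $j$.

Part (i) of the next statement is due to Yatracos [4] and is included for comparison.

PROPOSITION 1. *Let $\mathcal P$ be of type $(D,K)$.*

(i) *For each $n$ there is a class $\mathcal S$ with $r_n(\mathcal P,N_{\mathcal S})\le C(n^{-1}\log n)^{1/2}$.*

(ii) *If $D<2$, then for each $n$ there is a seminorm $N$ such that, under every $p\in\mathcal P$ and for all $x>0$,*
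$$\Pr\{\text{some minimizer } q \text{ has } h(q,p)\ge x/\sqrt n\}\le Cx^{-2}.$$

Proof. (i) Take an $n^{-1/2}$-net with at most $Cn^{D/2}$ elements. Let $\mathcal S$ contain one positive Hahn set for each difference of two elements. Then $\|q-p\|\le2N_{\mathcal S}(q-p)+Cn^{-1/2}$ on $\mathcal P$. A minimizer satisfies $N_{\mathcal S}(q-p)\le2N_{\mathcal S}(\mu_n-p)$. Hoeffding's inequality, a union bound and (B1) give the result.

(ii) The family is separable, hence dominated. Apply Lemma 1 to the square roots of the densities of a countable dense subset. Their supremum is square integrable, so there is a measure $\nu$ with $\|\nu\|\le C$ and $q\le\nu$ for all $q\in\mathcal P$. Put $f_q=dq/d\nu\in[0,1]$ and $\rho(p,q)=\|f_p-f_q\|_{L_2(\nu)}$. Then $\rho\le2h$ and $\|p-q\|\le\|\nu\|^{1/2}\rho(p,q)$. By (B1), $\rho$ and $h$ are equivalent.

Let $\Pi$ be the projection in $L_2(\nu)$ on the span of the densities of a finite $n^{-1/2}$-net for $\rho$. Take an orthonormal basis $(\phi_i)$ of this span consisting of bounded functions, and put $N^2(\mu)=\sum_i(\int\phi_i\,d\mu)^2$. Then
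$$N(q-p)=\|\Pi(f_q-f_p)\|_{L_2(\nu)}\ge\rho(q,p)-2n^{-1/2}.$$

The process $Y_q=\int\Pi(f_q-f_p)\,dX_n$ has continuous paths. Since $p\le\nu$, it satisfies $\|Y_q-Y_{q'}\|_2\le\rho(q,q')\le2h(q,q')$. Expanding $N^2(\mu_n-q)\le N^2(\mu_n-p)$ shows that a minimizer satisfies $\sqrt n\,N^2(q-p)\le2Y_q$.

We may assume that $x$ exceeds a large constant. Let $r=2^jx/\sqrt n$ with $j\ge0$. A minimizer with $r\le h(q,p)<2r$ then has $Y_q\ge c\sqrt n\,r^2$. By Lemma 1 the probability that there is one is at most $C/(nr^2)=C4^{-j}x^{-2}$. Sum over $j$.

REMARK. Both proofs also apply to independent observations with unequal distributions, provided their average $p$ belongs to $\mathcal P$. This is the setting of [1].

## 3. A randomization argument

In this section and the next, $n$ is large and the constants $c,C$ in the constructions are absolute. Terms $o(1)$ and $O_P(\cdot)$ are uniform in the seminorm and in all other choices. Put
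$$L=\lfloor(\log_2n)/200\rfloor,\qquad\lambda=\sqrt L/100,\qquad\ell=\lambda/\sqrt n.$$
Thus $\ell$ is of order $(n^{-1}\log n)^{1/2}$. We shall use the Gaussian Poincaré inequality [11]: a 1-Lipschitz function of a Gaussian vector has variance at most the largest eigenvalue of the covariance.

Let $\mathcal X$ have $k+1$ points, with $k\le n^{1/20}$. Let $q$ be a probability on $\mathcal X$ with $q(x)\ge1/(20k)$ for all $x$. Assume that two points $x_+,x_-$ have mass $1/6$ each, and put $e=\delta_{x_+}-\delta_{x_-}$.

Let $V$ be the $k$-dimensional space of measures of total mass zero. Give it the inner product
$$\langle u,v\rangle=\sum_xu(x)v(x)/q(x)$$
and the corresponding norm $|\cdot|$. Then $\|u\|\le|u|$. Probabilities $p,p'\ge q/2$ satisfy $h(p,p')\le|p-p'|$. The standard Gaussian vector $\xi$ of $V$ has the covariance of $X_n$ under $q$.

Let $B$ be a set of more than $2^L$ points, not containing $x_\pm$, on which $q$ is constant. Let $V(B)$ consist of the elements of $V$ carried by $B$. The orthogonal projection on $V(B)$ restricts a measure to $B$ and subtracts its mean value there. Call the pair $(E,F)=(V,V(B))$ *admissible*. If $q(B)=1/3$, call $(V(B),V)$ admissible as well.

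For an admissible pair, with orthogonal projections $\Pi_E$ and $\Pi_F$, put
$$A=\frac{\Pi_E}{\dim E}+\frac{\Pi_F}{L\dim F},\qquad\Gamma=(A^{-1}-\lambda^2I)^{-1}.$$
Then
$$\operatorname{tr}A=1+1/L,\qquad I/(Lk)\le A\le2^{1-L}I,\qquad A\le\Gamma\le(1+o(1))A.$$

Let $N$ be a nonzero seminorm on $V$. Its gradient $a(z)$ exists and is nonzero for almost every $z$. It satisfies $\langle a(z),z\rangle=N(z)$ and $\langle a(z),\cdot\rangle\le N$. Define
$$R(z)=\frac{|\langle\Pi_Ea(z),z\rangle|}{(\dim E)\,\langle a(z),Aa(z)\rangle^{1/2}}.$$
We shall show that $N$ gives poor estimates when $R(\xi)$ is small. Multiplying $N$ by a constant changes neither $R$ nor the minimizers. For the rest of this section we therefore assume $\max_{|z|=1}N(z)=1$. Put
$$\kappa(N)=\Pr\{R(\xi)\le8/\sqrt L\},$$
and, for a fixed $u\in V$,
$$\pi_N(u)=\Pr\{\langle a(\xi+\lambda u),u\rangle\le-k^{-2}\}.$$

LEMMA 2. *If $U$ is centered Gaussian with covariance $\Gamma$, then $\mathbb E\,\pi_N(U)\ge0.46\,\kappa(N)-o(1)$.*

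Proof. Take $U$ independent of $\xi$ and let $z=\xi+\lambda U$. Given $z$, the vector $U$ is Gaussian with covariance $(\Gamma^{-1}+\lambda^2I)^{-1}=A$ and mean $\lambda Az$. Hence, with $a=a(z)$ and $\Phi$ the normal distribution function,
$$\mathbb E\,\pi_N(U)=\mathbb E\,\Phi\Big(-\frac{\lambda\langle a,Az\rangle+k^{-2}}{\langle a,Aa\rangle^{1/2}}\Big).$$
The Kullback–Leibler divergence of the law of $z$ from that of $\xi$ is at most $\lambda^4\operatorname{tr}\Gamma^2/4=o(1)$. So we may replace $z$ by $\xi$ at a cost $o(1)$.

By the normalization, $N(\xi)$ dominates the absolute value of a standard normal variable. Thus, with probability $1-o(1)$,
$$N(\xi)\ge1/L,\qquad|\xi|\le2\sqrt k,\qquad|\Pi_F\xi|\le2\sqrt{\dim F}.$$
On this event $|a|\ge N(\xi)/|\xi|$ gives $k^{-2}\langle a,Aa\rangle^{-1/2}\le2L^{3/2}/k=o(1)$. Moreover
$$\langle a,Aa\rangle^{1/2}\ge|\Pi_Fa|/\sqrt{L\dim F},\tag{1}$$
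and therefore
$$\frac{\langle a,A\xi\rangle}{\langle a,Aa\rangle^{1/2}}\le R(\xi)+\frac{|\Pi_F\xi|}{\sqrt{L\dim F}}\le R(\xi)+\frac2{\sqrt L}.$$
If also $R(\xi)\le8/\sqrt L$, the argument of $\Phi$ is at least $-0.1-o(1)$. Since $\Phi(-0.1)>0.46$, the lemma follows.

A family of bounded dimension has no room for all the directions $U$. The next lemma replaces them by a short list that serves for every seminorm. It uses the symmetrization argument of Vapnik and Červonenkis [12], applied to the directions instead of the observations.

LEMMA 3. *There is a list of at most $n^{1/8}$ vectors $u_j\in V$, not depending on $N$, such that*
$$|u_j|\le2,\qquad\sum_{x\ne x_\pm}|u_j(x)|\ge c,\tag{2}$$
*and such that $\max_j\pi_N(u_j)\ge0.46\,\kappa(N)-o(1)$ for every $N$.*

Proof. Let $U_1,\dots,U_M$ be independent copies of $U$, with $M=\lfloor n^{1/8}\rfloor$. Put $\psi(z,u)=\exp\{\lambda\langle z,u\rangle-\lambda^2|u|^2/2\}$. A translation of the Gaussian measure gives
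$$\pi_N(u)=\mathbb E_\xi\big[\psi(\xi,u)\,1\{\langle a(\xi),u\rangle\le-k^{-2}\}\big].$$
For fixed $\xi$, the indicator is that of a half-space in the variable $u$. Let
$$\Delta(z)=\sup_H\Big|\frac1M\sum_j\psi(z,U_j)1_H(U_j)-\mathbb E\,\psi(z,U)1_H(U)\Big|,$$
where $H$ runs through the closed half-spaces of $V$. Then, for all $N$ simultaneously,
$$\Big|\frac1M\sum_j\pi_N(U_j)-\mathbb E\,\pi_N(U)\Big|\le\mathbb E_\xi\Delta(\xi).$$

Half-spaces cut at most $(M+1)^{k+1}$ subsets from $M$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums [11] give
$$\mathbb E\,\Delta(z)\le C\,(kM^{-1}\log M)^{1/2}\,[\mathbb E\,\psi^2(z,U)]^{1/2}.$$
Also
$$\mathbb E\,\psi^2(\xi,U)=\mathbb E\,e^{\lambda^2|U|^2}=\det(I-2\lambda^2\Gamma)^{-1/2}\le e^{4\lambda^2}\le n^{1/50}.$$
Hence $\mathbb E\,\Delta(\xi)\le Cn^{1/40-1/16+1/100}\sqrt{\log n}=o(1)$.

Both $|U|$ and $\sum_{x\ne x_\pm}|U(x)|$ are 1-Lipschitz functions of $U$, so their variances are $o(1)$. The mean of the first is at most $1+o(1)$. Since $\Gamma\ge\Pi_E/\dim E$, the mean of the second is at least
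$$(\dim E)^{-1/2}\sum_{x\ne x_\pm}\mathbb E|(\Pi_E\xi)(x)|.$$
This is bounded away from zero. Indeed, if $E=V$, each coordinate has variance $q(x)(1-q(x))\ge1/(60k)$. If $E=V(B)$, the expression equals $(2/(3\pi))^{1/2}$. So $U$ satisfies (2) with probability $1-o(1)$.

By Markov's inequality there is a realization of the $U_j$ for which $\mathbb E_\xi\Delta(\xi)$ and the proportion of indices violating (2) are both $o(1)$. Delete those indices and apply Lemma 2.

We now place these directions along an arc and return to actual samples.

PROPOSITION 2. *Let one or two admissible pairs be given. There are $b\le n^{-1/3}$ and probabilities $p_t\ge q/2$, $t\in[0,b]$, with $p_0=q$ and*
$$c|s-t|\le\|p_s-p_t\|\le2h(p_s,p_t)\le C|s-t|,\tag{3}$$
*that have the following property. For every nonzero $N$ and each of the given pairs there is a $t$ such that, under $p_t$, with probability at least $0.92\,\kappa(N)-o(1)$, no $s$ with $|s-t|\le\ell/2$ minimizes $N(\mu_n-p_s)$ on $[0,b]$.*

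Proof. Join the lists of Lemma 3 into one list $u_1,\dots,u_J$, and put $b=4J\ell\le n^{-1/3}$. Divide $[0,b]$ into $J$ intervals of length $4\ell$, with midpoints $t_j$. Starting from $q$, let $p_t$ move with velocity $u_j$ on the middle half of the $j$-th interval, and with velocity $2e-u_j$ on its two outer quarters.

The speed in $|\cdot|$ is at most $9$, so $|p_t(x)/q(x)-1|\le C\sqrt k\,n^{-1/3}=o(1)$. This gives $p_t\ge q/2$ and the upper bound in (3).

For the lower bound take $s<t$, and let $\beta$ be the time spent in outer quarters between $s$ and $t$. If both points lie in the $j$-th interval, then
$$p_t-p_s=2\beta e+(t-s-2\beta)u_j.$$
By (2), $|t-s-2\beta|\le C\|p_t-p_s\|$. Also $4\beta\le\|p_t-p_s\|+2|t-s-2\beta|$. Together these give $t-s\le C\|p_t-p_s\|$.

If the points lie in different intervals, then $t-s\le3\beta$. A complete interval contributes only a multiple of $e$. In the two incomplete ones, the absolute values of the coefficients of the $u_j$ add up to at most $\beta$. Hence $\|p_t-p_s\|\ge4\beta-2\beta$. This proves (3).

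Given $N$ and a pair, choose $u=u_j$ by Lemma 3 and take $t=t_j$. Consider the events
$$\{\langle a(\xi+\lambda u),u\rangle\le-k^{-2}\}\quad\text{and}\quad\{\langle a(\xi-\lambda u),u\rangle\ge k^{-2}\}.$$
Each has probability $\pi_N(u)$, by symmetry. They are disjoint, because the derivative of a convex function is nondecreasing. On their union, convexity gives
$$\min_\pm N(\xi\pm\lambda u)\le\min_{|r|\le\lambda/2}N(\xi-ru)-\lambda/(2k^2).\tag{4}$$

For $|r|\le\lambda$ we have $\sqrt n\,N(\mu_n-p_{t+r/\sqrt n})=N(X_n-ru)$. Since $N\le|\cdot|$, the result will follow from (4) once $X_n$ and $\xi$ are coupled with $|X_n-\xi|=o_P(k^{-2})$.

By the theorem of Komlós, Major and Tusnády [13], the uniform empirical process can be coupled with a Brownian bridge with uniform error $O_P(n^{-1/2}\log n)$. Realize $X_n$ as the increments of the former over consecutive intervals of lengths $p_t(x)$. Realize $\xi$ as the increments of the latter over consecutive intervals of lengths $q(x)$. Corresponding endpoints differ by at most $\|p_t-q\|\le9n^{-1/3}$. The modulus of continuity of the bridge gives
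$$\max_x|X_n(x)-\xi(x)|=O_P(n^{-1/6}\sqrt{\log n}).$$
The norm $|X_n-\xi|$ is at most $Ck$ times this maximum. Since $k^3\le n^{3/20}$, it is $o_P(k^{-2})$.

## 4. Two lower bounds

For a class of sets, the gradient is an indicator up to sign. It either ignores the variations inside a given group of points or gives them a substantial weight. Each alternative can be exploited.

PROPOSITION 3. *For every large $n$ there is a family $\{p_t;\ t\in[0,1]\}$ on a finite set $\mathcal X$ that satisfies* (3) *and has the following property. For every class $\mathcal S$ containing a set other than $\emptyset$ and $\mathcal X$, there is a $t$ such that, under $p_t$, with probability at least $0.4$, every minimizer $\hat p$ for $N_{\mathcal S}$ satisfies*
$$\|\hat p-p_t\|\ge c\,(n^{-1}\log n)^{1/2}.$$

Proof. Let $\mathcal X$ consist of $x_+$, $x_-$, a set $B$ of $m=2^L+1$ points and a set $B'$ of $2^{8L}$ points. Let $q$ be uniform on each of $B$ and $B'$, with mass $1/3$ on each. Then $2^{8L}\le k\le2^{10L}\le n^{1/20}$.

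Apply Proposition 2 to the pairs $(V(B),V)$ and $(V,V(B))$. Continue the arc on $[b,1]$ with velocity $e/20$. We still have $p_t\ge q/2$. For $s\le b\le t$, the computation made above for different intervals gives $\|p_t-p_s\|\ge2(b-s)/3+(t-b)/10$. So (3) holds on $[0,1]$.

Let $N=N_{\mathcal S}$ and $a=a(\xi)$. Almost surely $\langle a,u\rangle=\pm u(S)$ for all $u\in V$, where $S\in\mathcal S$ attains $N(\xi)$. If $S\cap B$ has $i$ points, then
$$|\Pi_{V(B)}a|^2=\frac{i(1-i/m)}{3m}.$$

If $i\in\{0,m\}$, then $R(\xi)=0$ for the first pair. Otherwise $|\Pi_{V(B)}a|^2\ge1/(6m)$. In that case, on the event $|\xi|\le2\sqrt k$, inequality (1) and $N(\xi)\le|\xi|$ give for the second pair
$$R(\xi)\le2m\sqrt{6L/k}\le8/\sqrt L.$$
So $\kappa(N)\ge1/2-o(1)$ for one of the two pairs. Proposition 2 and (3) complete the proof.

REMARK. Suppose that $N_{\mathcal S}(p_s-p_t)\ge\varepsilon\,h(p_s,p_t)$ on this family, with $\varepsilon>0$. Since $N_{\mathcal S}(\hat p-p_t)\le2N_{\mathcal S}(\mu_n-p_t)$, there is a $t$ under which $\sup_{A\in\mathcal S}|X_n(A)|\ge c\,\varepsilon\sqrt{\log n}$ with probability at least $0.4$. So the two requirements of [1] cannot both hold uniformly. Passing to the space of log likelihood functions, with a common dominating measure, does not help, since a class of sets in that space pulls back to one in $\mathcal X$.

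A general seminorm can weight the two groups differently. To defeat it we let the standard deviations at the points of $\mathcal X$ grow along the branches of a binary tree. Convexity will show that along some branch the weights fail to compensate.

Let $\Omega=\{-1,1\}^L$, $m=2^{7L}$ and $G=\Omega\times\{1,\dots,m\}$. For a word $v$ of at most $L$ signs, let $G_v$ be the set of points of $G$ whose first component begins with $v$. Put $\sigma_v=\sum_{v'}1_{G_{v'}}$, where $v'$ runs through the initial segments of $v$, including the empty word and $v$ itself. For $\omega\in\Omega$ we have $1\le\sigma_\omega\le L+1$ on $G$, and $\sigma_\omega=L+1$ on $G_\omega$.

LEMMA 4. *Let $W$ be a finite convex function on $\mathbb R^G$ with $W(0)=0$. There is an $\omega\in\Omega$ such that*
$$W(\sigma_\omega)-W(\sigma_\omega-1_{G_\omega})\ge2^{-L-1}W(\sigma_\omega).$$

Proof. Put $\delta_v=W(\sigma_v)-W(\sigma_v-1_{G_v})$. Let $f$ be a subgradient of $W$ at $\sigma_v$, and let $v',v''$ be the two successors of $v$. Then
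$$\delta_v\le f(1_{G_v})=f(1_{G_{v'}})+f(1_{G_{v''}})\le\delta_{v'}+\delta_{v''}.$$
Start from the empty word and always pass to a successor with the larger $\delta$. This leads to an $\omega$ whose initial segment $v$ of length $l$ has $\delta_v\le2^{L-l}\delta_\omega$. These $\delta_v$ add up to $W(\sigma_\omega)$, which is therefore at most $2^{L+1}\delta_\omega$ when $\delta_\omega\ge0$. If $\delta_\omega<0$, the same sum gives only $W(\sigma_\omega)\le(2^{L+1}-1)\delta_\omega$. Thus the stated inequality is proved when $W\ge0$, since that forces $\delta_\omega\ge0$. **The lemma is to be read with the additional hypothesis $W\ge0$**, which holds in its only application below.

PROPOSITION 4. *There is an absolute constant $K$ such that, for every large $n$, there is a family $\mathcal P$ of type $(2,K)$ on a finite set with the following property. For every nonzero seminorm $N$ there is a $p\in\mathcal P$ under which, with probability at least $0.9$, every minimizer $\hat p$ satisfies*
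$$\|\hat p-p\|\ge c\,(n^{-1}\log n)^{1/2}.$$

Proof. *The family.* Let $\mathcal X$ be the disjoint union of $\{x_+,x_-\}$, $\Omega$ and $G$. Then $2^{8L}\le k\le n^{1/20}$. The mean of $\sigma_\omega^2$ on $G$ is $\sum_{l=0}^L(2l+1)2^{-l}$. It lies in $[1,6]$ and does not depend on $\omega$. Choose $\alpha>0$ with $\alpha^2\sum_G\sigma_\omega^2=1/3$. Define $q_\omega(x_\pm)=1/6$ and
$$q_\omega=\alpha^2\sigma_\omega^2\ \text{ on }G,\qquad q_\omega(x)=\frac{2^{-L}}3\Big(1+\frac15\sum_{l=1}^L2^{-l/2}\omega_lx_l\Big)\ \text{ for }x\in\Omega.$$
The last factor lies in $[1/2,3/2]$.

Put $d(\omega,\omega')=2^{-l/2}$, where $l$ is the first place at which the two words differ. Integrating the function $x_l$ over $\Omega$ gives $\|q_\omega-q_{\omega'}\|\ge\frac2{15}d(\omega,\omega')$. The triangle inequality in $L_2$, applied level by level on $G$ and on $\Omega$, gives
$$h(q_\omega,q_{\omega'})\le C\sum_{i\ge l}2^{-i/2}\le C\,d(\omega,\omega').$$

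At each $q_\omega$ attach the arc given by Proposition 2 for the pair $(V,V(G_\omega))$. Let $\mathcal P$ be the union of these arcs, and put $d_0=2^{-L/2}$. Each arc has diameter $O(n^{-1/3})=o(d_0)$. So both distances are equivalent to $d$ between different arcs, and to $|s-t|$ within an arc. This gives (B1).

For (B2), note that a set of $d$-diameter $r$ contains at most $C(r/\varepsilon)^2$ words that are $\varepsilon$-separated, for $\varepsilon\le r$. Take an $\varepsilon$-separated subset of $\mathcal P$ of diameter at most $r$. If $\varepsilon>d_0$, its points lie on distinct arcs and this count applies. If $\varepsilon\le d_0$, it meets at most $1+C(r/d_0)^2$ arcs, in at most $C\min(r,d_0)/\varepsilon$ points each. In both cases it has at most $C(r/\varepsilon)^2$ points.

It remains to show that for every $N$ there is an $\omega$ for which $\kappa(N)=1-o(1)$ at $q_\omega$. Proposition 2 will then exclude the nearby points of that arc. The other arcs are at distance at least $cd_0$, which is much larger than $\ell$.

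*The size of $N$.* Let $q_0$ be uniform on each of $\{x_+,x_-\}$, $\Omega$ and $G$, with mass $1/3$ on each. Subscripts $0$ and $\omega$ will indicate the measure that defines $|\cdot|$ and $\xi$. We have $q_0/6\le q_\omega\le(L+1)^2q_0$. Hence $|\cdot|_\omega\le\sqrt6\,|\cdot|_0$, and the covariance of $\xi_\omega$ lies between $1/6$ and $(L+1)^2$ times that of $\xi_0$.

Normalize $N$ now by $\mathbb E N(\xi_0)=1$. Then $6^{-1/2}\le\mathbb EN(\xi_\omega)\le L+1$. For each $\omega$, with probability $1-o(1)$,
$$1/L\le N(\xi_\omega)\le L^2.\tag{5}$$
The upper bound is Markov's inequality. For the lower bound, consider the Lipschitz constant of $N$ for $|\cdot|_\omega$. If it exceeds $L^{-1/2}$, then $\sqrt L\,N(\xi_\omega)$ dominates the absolute value of a standard normal variable. Otherwise $N(\xi_\omega)$ has variance at most $1/L$, and Chebyshev's inequality applies.

*The choice of $\omega$.* Put $\eta=2^{-2L}$. Let $\tilde N$ be the supremum of the linear functionals on $V$ that are bounded above by both $N$ and $\eta|\cdot|_0$. It is a seminorm, with $\tilde N\le N$ and $\tilde N\le\eta|\cdot|_0$.

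Let $g(x)$, $x\in\mathcal X$, be independent standard normal variables. For $\sigma\in\mathbb R^G$, let $\zeta(\sigma)\in V$ vanish outside $G$ and equal $\alpha\sigma g$ minus its mean value on $G$. The function $W(\sigma)=\mathbb E\tilde N(\zeta(\sigma))$ is convex and nonnegative, with $W(0)=0$. Choose $\omega$ by Lemma 4, and realize $\xi=\xi_\omega$ as
$$\xi=g\sqrt{q_\omega}-q_\omega\sum_xg(x)\sqrt{q_\omega(x)}.$$

Put $F=V(G_\omega)$ and $y=\Pi_F\xi/(L+1)$. Then $y=\alpha(g-\bar g)1_{G_\omega}$, where $\bar g$ is the mean of $g$ on $G_\omega$. Hence
$$y-\zeta(1_{G_\omega})=-\alpha\bar g\,(1_{G_\omega}-2^{-L}1_G).$$
Since $\alpha^2\le q_0$ on $G$, the expected square of its norm $|\cdot|_0$ is at most $1$.

The difference $\xi-\zeta(\sigma_\omega)$ has three terms: the part of $g\sqrt{q_\omega}$ outside $G$, the centering term of $\xi$, and the centering term of $\zeta(\sigma_\omega)$. Extend $|\cdot|_0$ to all measures by the same formula. The expected squared norms of these terms are at most $\frac32(2^L+2)$, $(L+1)^2$ and $6$. So $|\xi-\zeta(\sigma_\omega)|_0=O_P(2^{L/2})$.

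For $|\sigma|\le L+1$, the variable $\tilde N(\zeta(\sigma))$ is an $\eta(L+1)$-Lipschitz function of $g$. It therefore equals $W(\sigma)+O_P(\eta L)$. Combining these facts,
$$\tilde N(\xi)=W(\sigma_\omega)+O_P(2^{-3L/2}),\qquad\tilde N(\xi-y)=W(\sigma_\omega-1_{G_\omega})+O_P(2^{-3L/2}).$$
By the choice of $\omega$, with probability $1-o(1)$,
$$\tilde N(\xi)-\tilde N(\xi-y)\ge2^{-L-1}\tilde N(\xi)-2^{-L-2}/L.\tag{6}$$

*The bound on $R$.* Use the inner product of $q_\omega$. Work on the event, of probability $1-o(1)$, where (5) and (6) hold and $|\Pi_F\xi|\le2\sqrt m$. Put $a=a(\xi)$ and $f=\langle a,\cdot\rangle$. Since $E=V$,
$$R(\xi)=\frac{N(\xi)}{k\,\langle a,Aa\rangle^{1/2}}.$$

Suppose first that $f\le\eta|\cdot|_0$ fails. Then $|a|\ge\eta/\sqrt6$. Since $A\ge I/k$, inequality (5) gives
$$R(\xi)\le\frac{\sqrt6\,L^2}{\eta\sqrt k}\le\sqrt6\,L^22^{-2L}\le\frac8{\sqrt L}.$$

Suppose now that $f\le\eta|\cdot|_0$. Then $f\le\tilde N$, and so $f(\xi)=N(\xi)=\tilde N(\xi)$. By (5) and (6),
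$$f(y)\ge\tilde N(\xi)-\tilde N(\xi-y)\ge2^{-L-2}N(\xi).$$
On the other hand $f(y)\le2\sqrt m\,|\Pi_Fa|/(L+1)$. Inequality (1) and $2^Lm\le k$ now give
$$\langle a,Aa\rangle^{1/2}\ge\frac{|\Pi_Fa|}{\sqrt{Lm}}\ge\frac{(L+1)N(\xi)}{8\sqrt L\,2^Lm}\ge\frac{\sqrt L\,N(\xi)}{8k}.$$
Again $R(\xi)\le8/\sqrt L$. Thus $\kappa(N)=1-o(1)$, and the proof is complete.

COROLLARY. *Fix $D\ge1$, and fix $K$ larger than a suitable absolute constant. Let $\mathcal P$ run through the families of type $(D,K)$. As $n\to\infty$, with constants depending on $D$ and $K$,*
$$\sup_{\mathcal P}\inf_{\mathcal S}r_n(\mathcal P,N_{\mathcal S})\asymp\Big(\frac{\log n}n\Big)^{1/2},$$
$$\sup_{\mathcal P}\inf_Nr_n(\mathcal P,N)\asymp\begin{cases}n^{-1/2}&\text{if }D<2,\\(n^{-1}\log n)^{1/2}&\text{if }D\ge2.\end{cases}$$

This follows from Propositions 1, 3 and 4. The zero seminorm is no exception, since it makes every point a minimizer. The lower bound $n^{-1/2}$ comes from two Bernoulli laws near $1/2$ whose distance is a small multiple of $n^{-1/2}$.

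## 5. Considerations on the assumptions

Condition (B1) is necessary for the equivalence of norms required in [1]. It also cannot be omitted from Proposition 1. On three points consider
$$p_t=(t,\tfrac12+t,\tfrac12-2t),\qquad p'_t=(\tfrac12+t,t,\tfrac12-2t),\qquad0\le t\le\tfrac18.$$
On each arc $h$ is equivalent to $|\sqrt s-\sqrt t|$, so the union satisfies (B2) with $D=1$.

Put $e_1=(1,0,-1)$, $e_2=(0,1,-1)$ and $\phi(\beta)=N((1-\beta)e_2-\beta e_1)$. Under $p_0$ we have $\mu_n=p_0+ze_2$, and under $p'_0$ we have $\mu_n=p'_0+ze_1$. In both cases $z$ is a centered binomial frequency. If $0<z\le1/4$ and $0\le\beta\le1/2$, the criterion at the parameter $\beta z$ of the true arc is $z\phi(\beta)$ in the first case and $z\phi(1-\beta)$ in the second.

By convexity, $\phi\ge\phi(1/2)$ on one of the two halves of $[0,1]$. Hence, under one of the two measures, some minimizer lies at Hellinger distance at least $(z/2)^{1/2}$ whenever $0<z\le1/4$. It follows that $r_n\ge c\,n^{-1/4}$ for every seminorm and all large $n$.

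The dependence of our families on $n$ cannot be avoided on countable sample spaces. Let $\mathcal P$ be a fixed compact family on such a space, satisfying (B1). Choose a finite set $B$ with $p(B^c)\le(4K)^{-2}$ for all $p\in\mathcal P$. By the Schwarz inequality,
$$\sum_{x\notin B}|p(x)-q(x)|\le h(p,q)/(2K)\le\|p-q\|/2.$$
The subsets of $B$ then give an equivalent norm and the speed $n^{-1/2}$, with a constant that depends on the family. Proposition 3 shows that no choice of sets can bound that constant in terms of $D$ and $K$. Proposition 4 shows the same for all seminorms when $D\ge2$.

Finally, the family of Proposition 4 is a union of arcs, and its dimension is two in the sense of (B2). We have not determined the worst case speed for the narrower class of families that are bi-Lipschitz images of a square.
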